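# Optimal Estimation and On-Line Prediction for Stationary Ergodic Sources Known up to Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one histogram-weighting estimator for real-valued stationary ergodic sources, which need not have densities. We compare it with competitors that know the source up to a relabeling of the alphabet that preserves a fixed nonatomic reference measure. For every source, its asymptotic average prediction error in total variation is at most the expected conditional mass that is neither absolutely continuous nor carried by past values. Under a random relabeling depending on the source, no competitor has a smaller error. If the lag between equal values has a finite logarithmic moment, no competitor gains a linear amount of log-likelihood under such a relabeling either. No weaker moment suffices. For a source without repeated values, some measure is universal for all its relabelings if and only if its divergence rate is finite.

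## I. Introduction

A learner that receives real-valued examples seldom knows whether their law is discrete, absolutely continuous, or neither. This paper asks how well it can estimate and predict if it knows only that the source is stationary ergodic.

A sequence of measures $\nu^n$ is *universal* for a source $\mu$ if

$$\frac1n\log\frac{d\mu^n}{d\nu^n}(X_1,\dots,X_n)\to0\quad\text{a.s.}\tag{1}$$

Ryabko [1] obtained universal measures by weighting histograms of increasing resolution. Suzuki [2] replaced Lebesgue measure by a general reference, in order to treat discrete, continuous and mixed sources by one algorithm. Two assumptions remain in that work:

1. The source has densities with respect to the reference.
2. The divergence rates of the quantized sources converge to that of the source.

For a product probability as the reference, Dębowski [3] proved that a finite divergence rate suffices, and derived estimation in total variation from it. Outside this class less is known. The conditional law given the past can always be estimated in the weak topology [4], [5]. An i.i.d. law can be estimated in total variation if its nonatomic part has a density [6]. In the other direction, every estimator fails on some source, both in divergence [7], [8] and in total variation [9]. These negative theorems do not tell which sources are hard, or what can be achieved on them.

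**Example 1.** Let the $X_t$ be i.i.d., with one third of the mass at an unknown point, one third absolutely continuous, and one third singular continuous. None of the cited theorems on divergence or total variation applies. Still, a good learner should recover two thirds of this law.

It makes no sense to ask whether one given source is learnable, because $\nu=\mu$ learns it. We therefore borrow the benchmark of competitive estimation for discrete i.i.d. sources [10], [11]: the competitor knows $\mu$, but the data pass through an unknown relabeling. A relabeling is invertible and preserves the reference, so it changes neither the divergence nor the dependence structure. It hides only the coordinates.

We construct one measure $\nu$ with the following properties.

- **Estimation (Theorem 1).** Suppose the lag between equal values has a finite logarithmic moment, as it trivially does when values never repeat. Then there is a random relabeling under which no competitor beats $\nu$ by a linear amount of log-likelihood, even along a subsequence. The source may be singular or have infinite divergence.
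- **Necessity (Theorem 2).** Under the same moment condition, if any measure is universal for all relabelings of $\mu$, then so is $\nu$. This happens exactly when a pointwise form of assumption 2 holds with a finite limit.
- **Prediction (Theorem 3).** For every stationary ergodic source, $\nu$ attains the minimax asymptotic average error in total variation over the relabelings, and we give its value. In Example 1 the value is $1/3$.

Section II explains the idea, and Section III quotes two known theorems. Section IV defines histogram weighting for general sources, and Section V constructs the relabelings. Section VI proves the results on estimation. Section VII gives examples and shows that the moment condition is sharp. Section VIII treats on-line prediction, and Section IX concludes. The standard facts (F1)–(F4) are listed in the Appendix.

## II. The Idea: Relabeling

Fix a nonatomic reference probability on $\mathbb R$. A Borel bijection carries it to the fair-coin measure $\lambda$ on $\mathcal X=\{0,1\}^{\mathbb N}$ [12, Theorem 17.41], so we work on $\mathcal X$.

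Let $A_i$ be the partition of $\mathcal X$ by the first $i$ digits. Its elements are the *bins of level $i$*. A *cell* is a nonempty finite union of bins. A *relabeling* is a homeomorphism $\varphi$ of $\mathcal X$ that preserves $\lambda$.

A source $\mu$ is the law of a stationary ergodic process $(X_t)_{t\in\mathbb Z}$, and $\varphi\mu$ is the law of $(\varphi(X_t))$. The learner sees $X^n=(X_1,\dots,X_n)$, and $X_{<t}$ denotes the infinite past. Logarithms are natural, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

Choose at random half of the bins of a very high level, and draw $n$ points uniformly from their union. For fixed $n$, the points are almost indistinguishable from a sample of $\lambda$. Random fine structure of this kind underlies the lower bound in [9].

We build a whole relabeling from such choices, by a back-and-forth construction that splits one cell at a time. A late split affects only a small fraction of the new values, so it is worth little log-likelihood per example. Each split stays invisible until histogram weighting has learned all the earlier ones. At every sample size, the competitor is then at most one small split ahead.

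## III. Countable and Continuous Sources

We use two known theorems.

**Proposition 1** (Shannon–McMillan–Breiman, Chung [13]). Let $(Z_t)$ be stationary ergodic with a countable alphabet and $H(Z_0)<\infty$. Then $-\frac1n\log P(Z^n)\to H(Z_0\mid Z_{<0})$ a.s.

By superadditivity, the divergence rate satisfies

$$D(\mu\|\lambda):=\lim_n\frac1nD(\mu^n\|\lambda^n)=\sup_n\frac1nD(\mu^n\|\lambda^n).\tag{2}$$

**Proposition 2** (Barron [14]). If $D(\mu\|\lambda)<\infty$, then $\frac1n\log\frac{d\mu^n}{d\lambda^n}(X^n)\to D(\mu\|\lambda)$ a.s.

## IV. Histogram Weighting for General Sources

Relabelings preserve equalities between observations, so an optimal estimator must exploit them. We describe a repeated value by its lag, as in interval coding [15]. With $\min\emptyset=\infty$, put

$$r_t:=\min\{1\le r<t:x_{t-r}=x_t\},\qquad R_t:=\min\{r\ge1:X_{t-r}=X_t\}.$$

Time $t$ is *fresh* if $r_t=\infty$. The moment condition is

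$$E[\log R_0;\,R_0<\infty]<\infty.\tag{L}$$

Along $X$, we have $r_t\ne R_t$ only if $t\le R_t<\infty$. Apply the ergodic theorem to $1\{K\le R_t<\infty\}$ and let $K\to\infty$. This gives the first limit below. Under (L), the same argument gives the second:

$$\frac1n\sum_{t\le n}1\{r_t\ne R_t\}\to0,\qquad\frac1n\sum_{t\le n:\,r_t\ne R_t}\log(R_t+1)\to0\quad\text{a.s.}\tag{3}$$

Let $\mathcal U$ be the disjoint union of $\mathcal X$ and $\mathbb N=\{1,2,\dots\}$. Put $u_t=x_t$ at fresh times, and $u_t=r_t$ otherwise. Define

$$z(\infty)=\frac12,\qquad z(r)=\frac1{2r(r+1)}.$$

Let $\zeta$ be the probability on $\mathcal U$ that equals $\lambda/2$ on $\mathcal X$ and gives mass $z(r)$ to $r$. Extend $A_i$ to a partition $\bar A_i$ of $\mathcal U$ by adding $\{1\},\dots,\{i\}$ and $\{i+1,i+2,\dots\}$.

The *context of level $i$* at time $t>i$ lists, for $t-i\le s<t$, the element of $A_i$ containing $x_s$ and the element of $\bar A_i$ containing $u_s$. A *table* $e$ of level $i$ assigns a positive rational number to each pair of a context and an element of $\bar A_i$. At time $t>i$ it gives a step function $e_t$ on $\mathcal U$. For $t\le i$ we put $e_t=1$. There are countably many tables.

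A table $h$ is a *model* if its step function has $\zeta$-integral one in every context. For a model we write

$$\ell_h^n(x^n):=\prod_{t\le n}h_t(u_t)z(r_t).$$

Define a finite measure $\Lambda^n$ on $\mathcal X^n$ recursively: given $x^{t-1}$, integrate $x_t$ against $\lambda$ plus the counting measure on the set $\{x_1,\dots,x_{t-1}\}$. Every relabeling preserves $\Lambda^n$. On sequences without repetitions, $\Lambda^n$ equals $\lambda^n$.

Probability densities $g_t(\cdot\mid x^{t-1})$ with respect to $\zeta$ define a measure on sequences as follows. Draw $u$ from $g_t\,d\zeta$. Output $u$ if $u\in\mathcal X$, output $x_{t-u}$ if $u$ is an integer below $t$, and otherwise output an independent sample of $\lambda$. We call this *decoding*. The resulting measure has a $\Lambda^n$-density that is everywhere at least $\prod_tg_t(u_t)z(r_t)$.

**Definition 1.** Let $\nu^n$ have mass at most one and $\Lambda^n$-density $p^n:\mathcal X^n\to[0,\infty]$. We call $\nu$ *dominant* if, for every model $h$,

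$$p^n(x^n)\ge e^{-o(n)}\ell_h^n(x^n)\quad\text{uniformly in }x^n.\tag{4}$$

Any mixture of the decoded models with positive weights is dominant. Section VIII constructs a dominant measure that is also optimal for prediction.

Let $\alpha=\{C_w\}$ be a finite partition into cells, and let $W_t$ be the index of the cell containing $X_t$. The quantized likelihood is

$$f_\alpha^n(X^n):=\frac{P(r^n,W^n)}{\prod_{t\le n\text{ fresh}}\lambda(C_{W_t})},\tag{5}$$

where the numerator is the probability under $\mu$ of the observed lags and indices.

A *matching* $M=\{(C_w,C'_w)\}$ consists of an input partition $\{C_w\}$ and an output partition $\{C'_w\}$ into cells, with $\lambda(C_w)=\lambda(C'_w)$. We say that $y^n$ is *compatible* with $x^n$ if it has the same lags and $y_t\in C'_w$ whenever $x_t\in C_w$.

**Lemma 1.** Assume (L). Then $\frac1n\log f_\alpha^n(X^n)$ converges a.s. to a finite constant $D_\alpha$. If $\nu$ is dominant and $M$ has input partition $\alpha$, then a.s.

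$$\liminf_n\frac1n\log\inf\{p^n(y^n):y^n\text{ compatible with }X^n\}\ge D_\alpha.\tag{6}$$

*Proof.* The process $Z_t=(R_t,W_t)$ is stationary ergodic. We have $H(Z_0)<\infty$, because $H(R_0)\le E[-\log z(R_0)]<\infty$. Put $\bar H=H(Z_0\mid Z_{<0})$.

Since $Z^n$ determines $(r^n,W^n)$, we have $P(r^n,W^n)\ge P(Z^n)$. For a bound in the other direction, fix $0<\gamma<1$ and consider the conditional probability

$$Q(Z^n\mid r^n,W^n)=\prod_{t\le n}\Big((1-\gamma)1\{R_t=r_t\}+\frac{\gamma\,1\{R_t<\infty\}}{R_t(R_t+1)}\Big).$$

By (F1), eventually $P(Z^n\mid r^n,W^n)\ge Q/n^2$. By (3), $\liminf\frac1n\log Q\ge\log(1-\gamma)$. Letting $\gamma\to0$ and using Proposition 1, we obtain $\frac1n\log P(r^n,W^n)\to-\bar H$. By (3) and the ergodic theorem, the first claim holds with

$$D_\alpha=-\bar H+E[-\log\lambda(C_{W_0});\,R_0=\infty].$$

For (6), let $V_t=R_t$ if $R_t<\infty$ and $V_t=W_t$ otherwise, where indices are regarded as distinct from integers. If $R_t<\infty$, then $W_t=W_{t-R_t}$. Hence $\bar H=H(V_0\mid Z_{<0})$.

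Let $V_t^i$ be $V_t$ with all integers above $i$ merged into one symbol $*$, and let $c_t^i=(W_s,V_s^i)_{t-i\le s<t}$. The $\sigma$-fields of $c_0^i$ increase to that of $Z_{<0}$, so

$$H(V_0^i\mid c_0^i)\le H(V_0\mid c_0^i)\to\bar H.$$

Given $\delta>0$, choose $i$ and positive rational conditional probabilities $q$ such that every $C'_w$ is a union of bins of level $i$ and

$$E[-\log q(V_0^i\mid c_0^i)]\le\bar H+\delta,\qquad E[2\log(R_0+1);\,i<R_0<\infty]\le\delta.$$

Let $c$ be $c_t^i$ computed with $r$ in place of $R$. It can be read from the level-$i$ context of any compatible $y^n$. Define a model by $h_t=2q(w\mid c)/\lambda(C'_w)$ on $C'_w$, and by $h_t=q(a\mid c)/\zeta(a)$ on each set of integers $a\in\bar A_i$. Along a compatible sequence, for $t>i$,

$$h_t(u_t)z(r_t)\ge\begin{cases}q(W_t\mid c)/\lambda(C_{W_t}),&r_t=\infty,\\ q(r_t\mid c),&r_t\le i,\\ q(*\mid c)(r_t+1)^{-2},&i<r_t<\infty.\end{cases}$$

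The right side depends only on $X$. Since $q$ is bounded below, (3) and the ergodic theorem show that the average of its logarithm has lower limit at least $D_\alpha-2\delta$. The first $i$ factors are bounded below. Now apply (4) and let $\delta\to0$. ∎

Put $D_*:=\sup_\alpha D_\alpha$. This number is invariant under relabeling. If $\alpha'$ refines $\alpha$, then $E[f_\alpha^n/f_{\alpha'}^n]\le1$, so $D_\alpha\le D_{\alpha'}$ by (F1). Hence $D_*=\lim_iD_{A_i}$.

## V. Random Relabelings

This section does not use (L).

For a matching $M$, define a law $\rho_M$ as follows. Draw $X$ from $\mu$. Replace each distinct value lying in $C_w$ by an independent uniform point of $C'_w$, using the same point at every occurrence of that value. If $\alpha$ is the input partition, then

$$\frac{d\rho_M^n}{d\Lambda^n}(y^n)=f_\alpha^n(x^n)\quad\text{for }y^n\text{ compatible with }x^n.\tag{7}$$

Fix $L\ge0$, and let $M_0$ match each bin of level $L$ with itself. Each step below splits one matched pair into two pairs of half the measure, so all measures are powers of $1/2$. The steps are grouped into phases.

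In an *input phase*, let $J$ be the least level such that every input cell is a union of at least two bins of level $J$. Repeat the following until every input cell is a single bin of level $J$.

1. Take the first pair $(C,C')$ for which $C$ is not such a bin.
2. Split $C$ into the lexicographically first and second halves of its bins of level $J$.
3. Split $C'$ into a uniformly random half of its bins of level $J'$ and the remaining half. The *resolution* $J'$ is chosen below.
4. Match the halves in this order.

An *output phase* is the same with the two sides exchanged. We alternate input and output phases. Let $M_k$ be the matching after $k$ steps and $\alpha_k$ its input partition. Put $\rho_k=\rho_{M_k}$ and $\mathcal F_k=\sigma(M_0,\dots,M_k)$. There are finitely many possible histories of length $k$.

Every phase ends, and its level $J$ tends to infinity. Thus the cells on both sides shrink to points, and there is a unique relabeling $\Phi$ with $\Phi(C)=C'$ for every pair in every $M_k$. It maps each bin of level $L$ onto itself. We take $\Phi$ independent of $X$ and put $Y_t=\Phi(X_t)$.

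**Lemma 2.** Let $n_0<n_1<\cdots$ be integers, where $n_k$ may be chosen after the possible histories of length $k$ have been specified. The resolutions can be chosen so that, for all $k$,

$$\big\|\mathrm{Law}(Y^{n_k}\mid\mathcal F_k)-\rho_k^{n_k}\big\|\le2^{1-k}.\tag{8}$$

*Proof.* Fix a history of length $k$, and let $(C,C')$ be the pair to be split. We claim that, for each $n$,

$$\big\|E[\rho_{k+1}^n\mid\mathcal F_k]-\rho_k^n\big\|\to0\quad\text{as }J'\to\infty.$$

By bounded convergence, we may condition on $X^n$. Suppose it has $d$ distinct values in $C$. The other values are treated identically by the two laws.

Suppose $C$ is split at random. For large $J'$, the $d$ values lie in different bins. Their halves are then drawn without replacement from a large balanced urn, so their joint law tends to that of $d$ fair coins. With fair coins, the outputs are independent and uniform on $C'$.

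Suppose $C'$ is split at random. The averaged density of the outputs at a point of $(C')^d$ is $(2/\lambda(C'))^d$ times the probability that each coordinate lies in its prescribed half. At a point with distinct coordinates, this probability tends to $2^{-d}$. Scheffé's lemma gives convergence in total variation to the uniform law. This proves the claim.

Choose the resolution of step $k+1$ so that the distance at $n=n_k$ is at most $2^{-k}$ for every history. Taking marginals does not increase the distance, so for $l>k$,

$$\big\|E[\rho_l^{n_k}\mid\mathcal F_k]-\rho_k^{n_k}\big\|\le2^{1-k}.$$

Since the output cells shrink to points, $\rho_l^n\to(\Phi\mu)^n$ weakly. Bounded convergence and (F4) give (8). ∎

Given a positive sequence $\varepsilon_t\downarrow0$, put $\delta_k=1/(k+1)$. We always take $n_k$ so large that

$$\frac1n\sum_{t\le n}\varepsilon_t\le\delta_k2^{-L-k-1}\quad\text{for all }n\ge n_k.\tag{9}$$

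A *competitor* is any sequence of measures $\tilde\nu^n$ of mass at most one. We write $\tilde p^n$ for a finite Borel density of its absolutely continuous part with respect to $\Lambda^n$.

**Lemma 3.** Under (8) and (9), the following hold.

1. The law of $Y^n$ is absolutely continuous with respect to $\Lambda^n$.
2. For every competitor, a.s., for all large $k$ and $n_k<n\le n_{k+1}$,
$$\tilde p^n(Y^n)\le n^2f_{\alpha_{k+1}}^n(X^n)\le n^2\varepsilon_n^{-n}.$$
3. Let $\Gamma_t(y^{t-1})\subset\mathcal X$ be jointly Borel sets with $\lambda(\Gamma_t)\le\varepsilon_t$. Then a.s. the fresh times with $Y_t\in\Gamma_t(Y^{t-1})$ have density zero.

*Proof.* By (8), the law of $Y^n$ is the limit in total variation of the measures $E\rho_k^n\ll\Lambda^n$. This proves 1.

Under $\rho_{k+1}$, the event $\tilde p^n>n^2\,d\rho_{k+1}^n/d\Lambda^n$ has probability at most $n^{-2}$. Take the union over $n_k<n\le n_{k+1}$. By (8), passing to the conditional law of $Y$ adds at most $2^{-k}$. These bounds are summable in $k$, so the Borel–Cantelli lemma and (7) give the first inequality in 2. Every cell of $M_{k+1}$ has measure at least $2^{-L-k-1}$, which is at least $\varepsilon_n$ by (9). This gives the second inequality.

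In the construction of $\rho_{k+1}$, condition on $X$ and on the outputs before time $t$. The probability of a fresh output in $\Gamma_t$ is at most $2^{L+k+1}\varepsilon_t$. By (9) and (F2), the number of such times up to $n>n_k$ exceeds $\delta_kn+n^{2/3}$ with probability at most $2e^{-n^{1/3}/2}$. The same union bound and the Borel–Cantelli lemma prove 3. ∎

By part 1, the relabeled data a.s. avoid a set carrying the singular part of a competitor. The choice of the version $\tilde p^n$ is immaterial for the same reason.

## VI. Nonparametric Estimation for General Sources

**Theorem 1.** Let $\nu$ be dominant, let $\mu$ be a stationary ergodic source satisfying (L), and let $L\ge0$. There is a random relabeling $\Phi$, independent of $X$ and preserving every bin of level $L$, such that for every competitor

$$\limsup_n\frac1n\log\frac{\tilde p^n(Y^n)}{p^n(Y^n)}\le0\quad\text{a.s.}$$

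The competitor may depend on $\mu$ and on the law of $\Phi$.

*Proof.* Define $\theta(B)=P(X_0\in B,\,R_0=\infty)$. By Poincaré recurrence, $\theta$ has no atoms. Hence, by compactness, the largest $\theta$-measure of a bin of level $J$ tends to zero. If $C^k$ denotes the input cell split at step $k+1$, it follows that $\theta(C^k)\to0$.

Let $N_n(C)$ count the fresh times $t\le n$ with $X_t\in C$. By (3), $N_n(C)/n\to\theta(C)$ a.s.

Apply Lemma 1 to each of the finitely many histories of length $k$. Choose $n_k$ satisfying (9) and so large that, for each history, the following hold for all $n\ge n_k$ with probability at least $1-2^{-k}$:

$$\tfrac1n\log f_{\alpha_k}^n(X^n)\le D_{\alpha_k}+\delta_k,\qquad\tfrac1nN_n(C^k)\le\theta(C^k)+\delta_k,\tag{10}$$

$$\tfrac1n\log p^n(y^n)\ge D_{\alpha_k}-\delta_k\quad\text{for all }y^n\text{ compatible with }X^n\text{ under }M_k.\tag{11}$$

These requirements do not involve the resolution of step $k+1$, so Lemma 2 applies. Since $X$ is independent of the matchings, (10) and (11) hold a.s. for all large $k$.

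At step $k+1$, the numerator of (5) cannot increase, and exactly $N_n(C^k)$ factors of the denominator are halved. Thus

$$f_{\alpha_{k+1}}^n\le2^{N_n(C^k)}f_{\alpha_k}^n.$$

By Lemma 3 and (10), a.s., for large $k$ and $n_k<n\le n_{k+1}$,

$$\frac1n\log\tilde p^n(Y^n)\le D_{\alpha_k}+2\delta_k+\theta(C^k)+\frac{2\log n}n.\tag{12}$$

The sequence $Y^n$ is compatible with $X^n$ under $M_k$. Subtracting (11) from (12) proves the theorem. ∎

We next determine when the optimal performance amounts to universality. Write $f^n=d\mu^n/d\Lambda^n$, with the value $\infty$ on the singular part.

**Theorem 2.** Let $\nu$ be dominant and let $\mu$ satisfy (L). The following are equivalent.

1. Some competitor is universal for every relabeling of $\mu$.
2. The measure $\nu$ is universal for every relabeling of $\mu$.
3. $D_*<\infty$ and $\frac1n\log f^n(X^n)\to D_*$ a.s.

If $D_*=\infty$, there is a random relabeling such that, for every competitor,

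$$\frac1n\log\frac{d(\Phi\mu)^n}{d\tilde\nu^n}(Y^n)\to\infty\quad\text{a.s.}\tag{13}$$

If values a.s. never repeat, then $D_*=D(\mu\|\lambda)$, and the three conditions are equivalent to $D(\mu\|\lambda)<\infty$.

*Proof.* Apply (6) to the matchings of $A_i$ with itself, and apply (F1) to $p^n/f^n$. We obtain, a.s.,

$$\liminf_n\tfrac1n\log p^n(X^n)\ge D_*,\qquad f^n(X^n)\ge p^n(X^n)/n^2\ \text{ eventually}.\tag{14}$$

Thus 3 implies that $\nu$ is universal for $\mu$. Both (L) and 3 are invariant under relabeling, so 3 implies 2. Clearly 2 implies 1.

For the remaining implication, take $\Phi$ from Theorem 1. By part 1 of Lemma 3, Fubini's theorem, and the invariance of $\Lambda^n$,

$$\frac{d(\Phi\mu)^n}{d\tilde\nu^n}(Y^n)=\frac{f^n(X^n)}{\tilde p^n(Y^n)}\quad\text{a.s.}\tag{15}$$

Suppose $D_*=\infty$. By (14), $\frac1n\log f^n\to\infty$ a.s. Choose $m_1<m_2<\cdots$ such that, with probability at least $1-2^{-j}$, we have $\frac1n\log f^n\ge2j$ for all $n\ge m_j$. Construct $\Phi$ using $\varepsilon_n=e^{-j}$ for $m_j\le n<m_{j+1}$, and $\varepsilon_n=1$ for $n<m_1$. Then eventually $f^n\ge\varepsilon_n^{-2n}$. By Lemma 3, the ratio (15) is eventually at least $n^{-2}\varepsilon_n^{-n}$. This proves (13), and 1 fails.

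Suppose $D_*<\infty$ and 1 holds. By (15) and (12), $\limsup\frac1n\log f^n\le D_*$ a.s. Together with (14), this gives 3.

Finally, suppose values never repeat. Then $D_\alpha$ is the divergence rate of the source quantized by $\alpha$. As in (2), it is a supremum over $n$. Exchanging the suprema over $n$ and $\alpha$ gives $D_*=D(\mu\|\lambda)$. If this is finite, 3 follows from Proposition 2. ∎

Thus, among sources without repeated values, those of finite divergence rate form the largest class that is closed under relabeling and has a universal measure.

**Remark 1.** If values never repeat, these proofs use (4) only for sequences without repetitions. There $\ell_h^n$ is a finite-order Markov sub-probability on bins, divided by their volume. Hence, for such sources, Theorems 1 and 2 also apply to the measures of [1], [2] with reference $\lambda^n$ and partitions $A_i$. It suffices that the code at each level has regret $o(n)$ against every Markov chain, uniformly over sequences, as the code of [16] does.

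## VII. Examples

**Example 2** (Discrete and mixed sources). Suppose values repeat only at the atoms of $X_0$, and let $\pi_x$ be their masses. Kac's formula and Jensen's inequality give

$$E[\log R_0;\,R_0<\infty]\le\sum_x\pi_x\log(1/\pi_x).$$

If the sum is finite, Theorem 1 applies, whatever the positions of the atoms and the nonatomic part. This includes Example 1.

**Example 3** (Band-limited Gaussian sources). Use the standard normal reference, and let the spectral density be nonzero but vanish on an interval. All finite-dimensional densities are smooth and positive, but the divergence rate is infinite by Szegő's theorem. Hence (13) holds: assumption 1 of Section I does not suffice, even if the source is known up to relabeling.

The next example shows that the logarithm in (L) cannot be replaced by a smaller order of growth.

**Proposition 3.** Let $\psi\ge0$ be nondecreasing, with $\psi(r)=o(\log r)$. Let $p^n$ be any $\Lambda^n$-densities of mass at most one. There is a stationary ergodic source, invariant under all relabelings, such that $E[\psi(R_0);R_0<\infty]<\infty$, $\mu^n\ll\Lambda^n$, and

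$$\limsup_n\frac1n\log\frac{f^n(X^n)}{p^n(X^n)}=\infty\quad\text{a.s.}$$

*Proof.* For positive integers $k_l$, put $N_l=2^{l2^{k_l}}$ and $T_l=2^{k_l+2}N_l$. Since $\log T_l\le3l2^{k_l}$, we can choose $k_l$ successively so that

$$2^{-k_l}\psi(T_l)\le2^{-l},\qquad2^{k_{l+1}}>2T_l.$$

Fix permutations $\sigma_l$ of $\{1,\dots,N_l\}$, and let $\tau$ be a uniform 2-adic integer. Say that time $t$ has *type $l$* if $\tau+t\equiv2^{k_l}\pmod{2^{k_l+1}}$. Cut $\mathbb Z$ into intervals of length $T_l$ starting where $\tau+t\equiv0\pmod{T_l}$.

Each interval contains $2N_l$ times of type $l$. Give the first $N_l$ of them independent values from $\lambda$, and give the last $N_l$ the same values permuted by $\sigma_l$. Give every time without a type an independent value from $\lambda$.

This source is a factor of the product of an odometer and an i.i.d. process, so it is ergodic. It is invariant under relabeling, and $f^n$ is the probability of the observed lag sequence. Its $\psi$-moment is at most $\sum_l2^{-k_l}\psi(T_l)<\infty$.

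Let $n=2T_l$. The window $[1,n]$ contains at most one time of each higher type. Its lags are therefore determined by $\tau\bmod T_l$. Hence $f^n(X^n)\ge1/(l^2T_l)$, except with probability $l^{-2}$.

Now choose the $\sigma_l$ independently and uniformly. The window contains a complete interval of length $T_l$. Given $\tau$ and the other permutations, different values of $\sigma_l$ therefore give different lag sequences. Consequently $E\,p^n(X^n)\le1/N_l!$, and $p^n(X^n)\le l^2/N_l!$ except with probability $l^{-2}$.

By the Borel–Cantelli lemma, a.s., for large $l$,

$$\frac1n\log\frac{f^n}{p^n}\ge\frac{\log N_l!-\log(l^4T_l)}{2^{k_l+3}N_l}=\frac{l\log2}8-o(1).$$

Fubini's theorem supplies a fixed sequence of permutations for which this holds a.s. ∎

## VIII. On-Line Prediction

This section does not use (L).

Let $\mu_t$ be the conditional law of $X_t$ given $X^{t-1}$, and let $\kappa_t$ be its conditional law given $X_{<t}$. Restrict $\kappa_t$ to the complement of $\{X_s:s<t\}$, and let $\kappa_t^{\rm s}$ be the part of this restriction that is singular with respect to $\lambda$. Define

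$$s(\mu):=E\,\kappa_0^{\rm s}(\mathcal X).$$

This number is invariant under relabeling.

A bound on log-likelihood does not directly control the prediction error here, because gains on the singular part can offset errors elsewhere. We therefore weight each histogram by the evidence it has accumulated against our own forecasts. The rule is an instance of Blackwell's approachability method [17] and of defensive forecasting [18].

A *test* is a pair $(e,F)$, where $e$ is a table and $F$ is one of the strictly increasing functions

$$F(\xi)=\xi,\qquad F(\xi)=F^{(m)}(\xi):=\frac{\xi^m}{1+\xi^m}\quad(m\ge1).$$

Enumerate the tests as $(e_j,F_j)$. Let $1\le K_1\le K_2\le\cdots$ be such that the first $J$ tables take values in $[1/K_J,K_J]$. At time $t$ the first $J_t$ tests are *active*, where $J_t$ is the largest $J$ with $JK_J^6\le\sqrt t$, or zero if there is none.

Each test has a score $S_j$, initially zero. At time $t$, put $\omega_j=\max(S_j,0)$. If all weights vanish, let $g_t=1$. Otherwise, let $g_t$ be the positive probability density with respect to $\zeta$ for which

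$$\sum_{j\le J_t}\omega_jb_{j,t}(u)\ \text{ is constant in }u,\qquad b_{j,t}:=F_j(e_{j,t}/g_t).\tag{16}$$

After observing $u_t$, add to each active score

$$\Delta_{j,t}:=b_{j,t}(u_t)-\int b_{j,t}\,g_t\,d\zeta.$$

Let $\nu_t$ be the forecast obtained by decoding $g_t$, and let $\nu$ be the resulting measure. Only finitely many histograms are used at each time.

**Lemma 4.** The density $g_t$ exists and is unique. For each test $j$ there is a constant $c_j$ such that, for every data sequence and every $n$,

$$\sum_{t\le n}\Delta_{j,t}\le n^{3/4}+c_j.\tag{17}$$

In particular, $\nu$ is dominant.

*Proof.* For fixed $u$, the sum in (16) is a continuous, strictly decreasing function of $g_t(u)\in(0,\infty)$. Its range is an interval $(0,G)$, with $G\le\infty$ independent of $u$. Each constant in this interval thus determines a step function. The integral of that function decreases continuously and strictly from $\infty$ to $0$, so exactly one constant gives integral one.

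Write $K=K_{J_t}$. At some point $g_t\ge1$, and there all active ratios $e_{j,t}/g_t$ are at most $K$. At a point with $g_t<K^{-2}$ they would all exceed $K$, contradicting (16). Hence $g_t\ge K^{-2}$, and $|\Delta_{j,t}|\le K^3$ for active $j$.

By (16), $\sum_j\omega_j\Delta_{j,t}=0$. Since $(S+\Delta)_+^2\le(S_+ +\Delta)^2$, the sum $\sum_j(S_j)_+^2$ increases at time $t$ by at most $J_tK^6\le\sqrt t$. Thus $S_j\le n^{3/4}$ at time $n$. The finitely many terms before test $j$ becomes active are bounded, which gives (17).

For a model $h$ and $F(\xi)=\xi$, we have $\Delta_{j,t}=h_t(u_t)/g_t(u_t)-1\ge\log\big(h_t(u_t)/g_t(u_t)\big)$. So (17) implies (4). ∎

**Theorem 3.** Let $\mu$ be any stationary ergodic source.

1. Almost surely,
$$\limsup_n\frac1n\sum_{t\le n}\|\nu_t-\mu_t\|\le\lim_n\frac1n\sum_{t\le n}\|\nu_t-\kappa_t\|=s(\mu).$$
2. There is a random relabeling $\Phi$, independent of $X$, such that every sequence of Borel probability kernels $\tilde\nu_t=\tilde\nu_t(\cdot\mid Y^{t-1})$ satisfies
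$$\liminf_n\frac1n\sum_{t\le n}\|\tilde\nu_t-(\Phi\mu)_t\|\ge s(\mu)\quad\text{a.s.}$$

*Proof of 1.* Let $U_t=R_t$ if $R_t<\infty$, and $U_t=X_t$ otherwise. Let $a_t$ be the $\zeta$-density of the absolutely continuous part of the law of $U_t$ given $X_{<t}$. Then

$$\int a_t\,d\zeta=1-\kappa_t^{\rm s}(\mathcal X).$$

We first show that

$$\frac1n\sum_{t\le n}\int(a_t-g_t)_+\,d\zeta\to0\quad\text{a.s.}\tag{18}$$

Fix $m$. The partitions $\bar A_i$ and the quantized finite pasts generate the relevant product $\sigma$-field. Hence there is a table $e$, whose context dependence is only through the bins of the past values, such that $E\int|e_t-a_t|\,d\zeta\le1/m$ for all $t$ beyond its level.

Put $b_t=F^{(m)}(e_t/g_t)$. This function is determined by the past and takes values in $[0,1]$. By (3), we may replace $b_t(u_t)$ by $b_t(U_t)$ in time averages. By (F2), we may then replace it by $E[b_t(U_t)\mid X_{<t}]$, which is at least $\int b_ta_t\,d\zeta$. So (17) gives

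$$\limsup_n\frac1n\sum_{t\le n}\int b_t(a_t-g_t)\,d\zeta\le0.$$

We have $(\xi-1)/(1+\xi^m)\le1/m$ for $\xi\ge1$, and $\xi^m(1-\xi)\le1/m$ for $0\le\xi\le1$. Therefore

$$(\xi-1)_+\le F^{(m)}(\xi)(\xi-1)+1/m.$$

Substitute $\xi=e_t/g_t$, multiply by $g_t$, integrate, and replace $e_t$ by $a_t$:

$$\int(a_t-g_t)_+\,d\zeta\le\int b_t(a_t-g_t)\,d\zeta+\frac1m+2\int|e_t-a_t|\,d\zeta.$$

By the ergodic theorem, the upper limit in (18) is at most $3/m$. This proves (18).

Restrict $\min(a_t,g_t)\,d\zeta$ to $\mathcal X\cup\{1,\dots,t-1\}$ and decode it. The resulting measure lies below both $\nu_t$ and $\kappa_t$. Also, $\nu_t$ is singular to $\kappa_t^{\rm s}$. Hence

$$0\le\|\nu_t-\kappa_t\|-\kappa_t^{\rm s}(\mathcal X)\le\int(a_t-g_t)_+\,d\zeta+P(t\le R_t<\infty\mid X_{<t}).$$

The average of the last term tends to zero by the argument for (3). The equality in 1 now follows from (18) and the ergodic theorem.

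For the inequality, choose sets $B_t$ determined by $X^{t-1}$ with $\|\nu_t-\mu_t\|=\nu_t(B_t)-\mu_t(B_t)$. Apply (F2) to the finite and to the infinite past. The sums of $\mu_t(B_t)$ and of $\kappa_t(B_t)$ both differ from $\sum_{t\le n}1\{X_t\in B_t\}$ by $o(n)$. Since $\nu_t(B_t)-\kappa_t(B_t)\le\|\nu_t-\kappa_t\|$, the inequality follows.

*Proof of 2.* Write $s=s(\mu)$. We first find deterministic $\varepsilon_t\downarrow0$ and sets $G_t$ determined by $X^{t-1}$ such that

$$\lambda(G_t)\le\varepsilon_t^2,\qquad\liminf_n\frac1n\sum_{t\le n}1\{X_t\in G_t,\,R_t=\infty\}\ge s\quad\text{a.s.}\tag{19}$$

Let $\mu_-$ be the law of $X_{<0}$. The measure $\mu_-\otimes\kappa_0^{\rm s}$ has mass $s$ and is carried by a $(\mu_-\otimes\lambda)$-null set. Approximate this set by one depending on finitely many coordinates, whose two measures are at least $s-1/l$ and at most $l^{-3}$, respectively. Delete the pasts whose section has $\lambda$-measure above $l^{-2}$. These pasts have probability at most $1/l$. For the remaining set $E_l$, the stationary variables

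$$I_t^l=1\{(X_{<t},X_t)\in E_l,\ R_t=\infty\}$$

have mean $\pi_l\ge s-2/l$.

Choose increasing times $T_l$ exceeding the memory of $E_l$, with $T_{l+1}\ge lT_l$, such that with probability at least $1-2^{-l}$,

$$\Big|\sum_{t\le n}I_t^l-n\pi_l\Big|\le\frac nl\quad\text{for all }n\ge T_l.$$

For $T_l<t\le T_{l+1}$, let $G_t$ be the section of $E_l$ at the current past, and put $\varepsilon_t=1/l$. For $t\le T_1$, put $G_t=\emptyset$ and $\varepsilon_t=1$. Almost surely, for large $l$ and $T_l<n\le T_{l+1}$, the sum in (19) is at least

$$(n-T_l)\pi_l-\frac{2n}l+T_l\pi_{l-1}-\frac{2T_l}{l-1}\ge n\big(s-O(1/l)\big).$$

This proves (19).

Construct $\Phi$ by Lemma 2, subject to (9) for this sequence $\varepsilon_t$. Given the kernels $\tilde\nu_t$, let $\Gamma_t$ be the union of a $\lambda$-null set carrying the singular part of $\tilde\nu_t$ and the set where its $\lambda$-density exceeds $1/\varepsilon_t$. Then $\lambda(\Gamma_t)\le\varepsilon_t$.

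Put $B_t=\Phi(G_t)\setminus\Gamma_t$. We have

$$\tilde\nu_t(B_t)\le\lambda(G_t)/\varepsilon_t\le\varepsilon_t.$$

On the other hand, (19) and part 3 of Lemma 3 show that the times with $Y_t\in B_t$ have lower density at least $s$. Given $\Phi$, the set $B_t$ is determined by $Y^{t-1}$. So by (F2), the average of $(\Phi\mu)_t(B_t)$ has lower limit at least $s$. Subtracting $\tilde\nu_t(B_t)$ proves 2. ∎

Thus all relabelings of $\mu$ can be predicted by one rule, with vanishing average error in total variation, if and only if $s(\mu)=0$. In that case $\nu$ predicts conditional expectations on average, uniformly over all measurable functions bounded by one, with no entropy assumption.

**Example 4.** We have $s(\mu)=0$ for every countably valued source, by recurrence. The same holds for a stationary ergodic Metropolis chain with proposal densities, although consecutive values need not have a joint density. For an i.i.d. source, $s(\mu)$ is the singular continuous mass. Hence every singular continuous law, after relabeling, exhibits the obstruction found in [9]. In Example 3 the infinite past determines the next value, which is new, so $s(\mu)=1$.

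## IX. Concluding Remarks

One histogram weighting matches competitors that know the source up to relabeling. It does so in average total variation for every stationary ergodic source, and in log-likelihood rate under (L). The requirements on $n_k$ in the three theorems can be imposed together, so a single random relabeling serves for all of them.

That relabeling depends on the source. A learner with information about the coordinates, such as smoothness or a parametric form, can do better. We also give no rate of convergence. A natural next question is the corresponding theory for increasing relabelings, where the competitor can use the order of the observations as well as their equalities.

## Appendix: Measure Theory

We write $dP/dQ$ for the density of the absolutely continuous part of $P$, extended by $\infty$ on a $Q$-null set carrying the singular part. A likelihood ratio whose numerator is $f^n=\infty$ is read as $\infty$, and its reciprocal as $0$.

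**(F1)** If $\xi_n\ge0$ and $E\xi_n\le1$, then a.s. $\xi_n\le n^2$ for all large $n$. This follows from Markov's inequality and the Borel–Cantelli lemma.

**(F2)** If $\xi_t\in[0,1]$ is adapted to a filtration $(\mathcal G_t)$, the Azuma–Hoeffding inequality gives

$$P\Big(\Big|\sum_{t\le n}\big(\xi_t-E[\xi_t\mid\mathcal G_{t-1}]\big)\Big|>n^{2/3}\Big)\le2e^{-n^{1/3}/2}.$$

In particular, the sum is $o(n)$ a.s.

**(F3)** For finite kernels on a standard Borel space, the densities, the null sets carrying the singular parts, and the Hahn sets can be chosen jointly Borel. We use such versions throughout.

**(F4)** On a compact metric space, the total variation distance is lower semicontinuous under weak convergence.
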